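\documentclass[12pt, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,bbm}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\DY}{\Delta_{\mathbb{Y}}}
\newcommand{\yn}{\mathbf{y^n}}
\newcommand{\zm}{\mathbf{z^m}}
\newcommand{\zN}{\mathbf{z^N}}
\newcommand{\UP}{\overline{\Pi}_{\mathbf{y^n}}}
\newcommand{\UC}{\overline{C}}
\newcommand{\Mn}{\mathcal{M}(\overline{\Pi}_{\mathbf{y^n}})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}

\title[Conformal Prediction and Robust Bayes]{Smooth Conformal Predictors are Robust Bayesian if and only if They are Inductive}
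\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Recently, Caprio, Sale and H\"ullermeier identified conformal prediction regions with the Imprecise Highest Density Regions (IHDRs) of a credal set, and conjectured that conformal prediction is more efficient than Bayesian Sensitivity Analysis because it gives up full coherence. We show that the credal sets of inductive conformal prediction are fully coherent: at all sample sizes, they are the Bayesian updates of one explicit class of priors. In contrast, when the non-conformity score is learned smoothly from the data, the credal sets are incoherent, by a margin that does not vanish as the sample grows. In particular, a smooth plug-in conformal predictor is robust Bayesian if and only if it is inductive. Interpolating scores, such as the nearest neighbor distance, escape this obstruction. As a consequence, every conformal region built from distinct observations, together with those observations, is the IHDR of a robust Bayesian analysis.
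\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}\label{sec:intro}
Conformal prediction (CP), due to \citet{vovk}, turns a measure of how strange an observation is into regions that cover the next observation with prescribed probability, under exchangeability alone. Bayesian Sensitivity Analysis (BSA), or robust Bayes, avoids a single model in a different way. It updates every member of a class of priors, and reports upper and lower posterior expectations. The first method is valid in the frequentist sense. The second is coherent in the sense of \citet{walley91}.

\citet{cella} observed that CP also produces a credal set $\Mn$ after each sample $\yn$, and \citet{csh} showed that the Imprecise Highest Density Regions (IHDRs) of this set are the conformal regions. The latter authors also point out a puzzle \citep[Section 5.2]{csh}. CP seems to start from ignorance and yet ends with an informative credal set, whereas BSA over all priors never learns anything. They conjecture that CP achieves this by keeping only the \emph{half-coherence} of \citet{martin}, and giving up full coherence. Each $\Mn$ is coherent when taken alone. What is at issue is whether the sets issued after different samples are coherent with one another and with exchangeability, and whether a single class of priors generates them all.

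In this work, we answer these questions for three kinds of non-conformity measures.
\begin{itemize}
\setlength\itemsep{0.4em}
\item[(a)] \emph{Fixed scores.} Inductive (or split) CP is exactly a BSA, for every score and all sample sizes at once. The priors are truncated Dirichlet distributions (Theorem \ref{thm:split}).
\item[(b)] \emph{Smoothly learned scores.} Transductive CP with a score such as the distance to the mean, or a ridge regression residual, is incoherent. No coherent predictor approximates it, even as $n\to\infty$ (Theorem \ref{thm:gap}). Among smooth plug-in conformal predictors, being coherent, being robust Bayesian, and being inductive are the same property (Theorem \ref{thm:iff}).
\item[(c)] \emph{Interpolating scores.} If the values already seen are exactly the ones that conform perfectly, CP is again a BSA (Theorem \ref{thm:interp}). Any score can be made interpolating by changing it only when there are ties (Corollary \ref{cor:regions}).
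\end{itemize}
Hence CP does depart from coherence for many standard scores, but that departure is not the reason why its regions are small.

The comparison between rank-based and Bayesian prediction goes back at least to \citet{hill}. He proved that no countably additive exchangeable law without ties makes the rank of the next observation uniform given the past. \citet{datta} build on this line of work to separate CP from Bayesian prediction with a \emph{single} prior, and \citet{augustin} study interval probabilities derived from Hill's assumption. On the positive side, \citet{snell} recover the split conformal threshold from a prior-free bound in Bayesian quadrature. \citet{caprio} shows that conformal regions with a Bayesian score approach Bayesian level sets asymptotically. \citet{chau} extend the credal representation to split CP. These works do not decide whether $\Mn$ is the update of a class of priors. Our setting is that of coherent predictive inference under exchangeability \citep{dc09,dc15}. Our priors in (a) extend the imprecise Dirichlet model \citep{walley96,benavoli}, whose credal sets are in general much smaller than the conformal ones.

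Section \ref{sec:prelim} collects the notions we need. Sections \ref{sec:split}, \ref{sec:learn} and \ref{sec:interp} treat cases (a), (b) and (c), respectively. Section \ref{sec:concl} lists the questions that remain open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Conformal Prediction}
Let $\Y$ be a Polish space, and let $\DY$ be the set of its Borel probability measures, with the weak topology. In supervised problems, an element of $\Y$ is an input-output pair. A \emph{gamble} is a bounded Borel function $f$ on $\Y$, and $Q(f)=\int f\,\mathrm{d}Q$.

A \emph{non-conformity measure} $\Psi$ is a sequence of Borel functions $\Psi_n:\Y^n\times\Y\to\mathbb{R}$, each symmetric in its first $n$ arguments. Given a sample $\yn$ and a candidate $y_{n+1}=y$, put $T_i=\Psi_n(\mathbf{y^{n+1}_{-i}},y_i)$, where $\mathbf{y^{n+1}_{-i}}$ omits the $i$-th entry. The \emph{conformal transducer} and the \emph{conformal prediction region} are
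$$\pi(y,\yn)=\frac{1}{n+1}\sum_{i=1}^{n+1}\one[T_i\geq T_{n+1}],\qquad \mathscr{R}_\alpha(\yn)=\{y:\pi(y,\yn)>\alpha\}.$$
For $n=0$ we set $\pi\equiv1$. The region covers $Y_{n+1}$ with probability at least $1-\alpha$ under every exchangeable law \citep{vovk}.

We call $\Psi$ \emph{consonant} if $\pi(\cdot,\yn)$ attains the value $1$ for every sample. In that case the \emph{conformal credal set}
$$\Mn=\Big\{Q\in\DY: Q(A)\leq \sup_{y\in A}\pi(y,\yn)\text{ for all nonempty Borel }A\Big\}$$
is nonempty. Its upper prevision is $\UP(f)=\sup\{Q(f):Q\in\Mn\}$. The next lemma is standard in possibility theory; see e.g.\ \citet{couso}.

\begin{lemma}[Conformal Upper Previsions]\label{lem:formula}
Let $\Psi$ be consonant and write $\pi=\pi(\cdot,\yn)$. Then $Q\in\Mn$ if and only if $Q(\pi\leq v)\leq v$ for all $v\in[0,1]$. Moreover,
\begin{equation}\label{eq:formula}
\UP(f)=\frac{1}{n+1}\sum_{j=1}^{n+1}\sup\Big\{f(y):\pi(y)\geq \frac{j}{n+1}\Big\},
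\end{equation}
and this value is approached by finitely supported elements of $\Mn$.
\end{lemma}

\begin{proof}
The first claim holds because $A\subseteq\{\pi\leq\sup_A\pi\}$. It says that, under $Q$, the variable $(n+1)\pi$ stochastically dominates the uniform law on $\{1,\ldots,n+1\}$. The suprema in \eqref{eq:formula} are nonincreasing in $j$, which gives ``$\leq$''. For ``$\geq$'', take $Q=(n+1)^{-1}\sum_j\delta_{z_j}$, where $z_j$ nearly attains the $j$-th supremum.
\end{proof}

A set $A$ has lower probability at least $1-\alpha$ exactly when $A\supseteq\mathscr{R}_\alpha(\yn)$. In this sense $\mathscr{R}_\alpha(\yn)$ is the IHDR of $\Mn$ \citep{csh}.

\subsection{Robust Bayes and Coherence}
A \emph{credal predictor} $\mathcal{C}$ assigns to every sample $\yn$, $n\geq0$, a nonempty convex set $\mathcal{C}(\yn)\subseteq\DY$. We write $\UC(f\mid\yn)=\sup\{Q(f):Q\in\mathcal{C}(\yn)\}$. The \emph{conformal predictor} is $\yn\mapsto\Mn$.

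All the priors we construct are probability measures $\rho$ on $\Delta_F$, for some finite $F\subseteq\Y$ that may vary with $\rho$. Under the associated law $P_\rho$, a distribution $\theta\sim\rho$ is drawn, and then $Y_1,Y_2,\ldots$ are i.i.d.\ from $\theta$. With such priors, we never need to condition on a null event.

\begin{definition}[Robust Bayesian Predictor]\label{def:rb}
$\mathcal{C}$ is \emph{robust Bayesian} if there is a class $\Gamma$ of such priors for which
\begin{equation}\label{eq:rb}
\UC(f\mid\yn)=\sup\big\{\E_\rho[f(Y_{n+1})\mid\yn]:\rho\in\Gamma,\ P_\rho(\yn)>0\big\}
\end{equation}
for all $n\geq0$, all samples $\yn$, and all gambles $f$.
\end{definition}

The class $\Gamma$ may depend neither on the data nor on $n$. Rule \eqref{eq:rb} is known as regular extension \citep[Appendix J]{walley91}.

Let $\mathscr{L}$ be the space of bounded Borel functions on $\Y^{\mathbb{N}}$ that depend on finitely many coordinates. Let $[\yn]$ be the set of sequences that begin with $\yn$.

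\begin{definition}[Coherent Predictor]\label{def:coh}
$\mathcal{C}$ is \emph{coherent} if the functionals $\UC(\cdot\mid\yn)$, read as assessments about $Y_{n+1}$, can be extended to $\mathscr{L}$ so that the following hold.
\begin{itemize}
\setlength\itemsep{0.3em}
\item[(C1)] $\UC(\cdot\mid\yn)$ is sublinear, and $\UC(G\mid\yn)\leq\sup_{[\yn]}G$.
\item[(C2)] $\UC(G-G\circ\tau\mid\yn)=0$ if $\tau$ permutes finitely many coordinates after the $n$-th.
\item[(C3)] For all $G,G_0,\ldots,G_N\in\mathscr{L}$ and every sample $\yn$, the function
$$H=\sum_{m=0}^N\big[\UC(G_m\mid\mathbf{Y^m})-G_m\big]-\one_{[\yn]}\big[\UC(G\mid\yn)-G\big]$$
has a nonnegative supremum on $[\yn]$, or on some $[\zm]$ on which $G_m$ is not identically zero.
\end{itemize}
\end{definition}

Conditions (C1) and (C3) are the separate and the joint coherence of \citet[Sections 6.2 and 7.1]{walley91}, and (C2) expresses exchangeability. We use the definition only through the next lemma.

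\begin{lemma}[A Sufficient and a Necessary Condition]\label{lem:bets}
(i) Robust Bayesian predictors are coherent.

(ii) Let $\mathcal{C}$ be coherent, and fix a sample $\yn$ and a gamble $f$. For $1\leq m<N$, let $\beta_m$ be a bounded Borel function on $\Y^{m+1}$ such that $\UC(\beta_m(\zm,\cdot)\mid\yn,\zm)\leq0$ for all $\zm$. Put
$$h(\zN)=f(z_1)-\sum_{m=1}^{N-1}\beta_m(\zm,z_{m+1}),$$
and let $h^{\mathrm{sym}}$ be the average of $h$ over all permutations of its arguments. Then $\UC(f\mid\yn)\leq\sup h^{\mathrm{sym}}$.
\end{lemma}

\begin{proof}
(i) Use the right-hand side of \eqref{eq:rb} to define $\UC(G\mid\yn)$ for all $G\in\mathscr{L}$. Then (C1) and (C2) are clear. The function $H$ vanishes outside the sets named in (C3). So if (C3) fails, then $H\leq0$ everywhere and $H\leq-\delta<0$ on $[\yn]$. Each term of the sum in $H$ has nonnegative expectation under every $\rho\in\Gamma$. Taking expectations gives $\E_\rho[G\mid\yn]\leq\UC(G\mid\yn)-\delta$ whenever $P_\rho(\yn)>0$, a contradiction.

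(ii) Identify $z_i$ with coordinate $n+i$. In (C3), take $G=f(z_1)$, $G_n=\one_{[\yn]}(h-h^{\mathrm{sym}})$ and $G_{n+m}=\one_{[\yn]}\beta_m$, and let the other $G_j$ be zero. By (C1), (C2) and the hypothesis, $\UC(G_j\mid\mathbf{Y^j})\leq0$ for all $j$. Hence $H\leq h^{\mathrm{sym}}-\UC(f\mid\yn)$ on $[\yn]$. All the sets named in (C3) lie in $[\yn]$, and the claim follows.
\end{proof}

The bound in (ii) also applies to arbitrary priors, dominated or not. Indeed, suppose that the future observations $Z_1,Z_2,\ldots$ have an exchangeable posterior law whose predictive distributions belong to $\mathcal{C}$ almost surely. Then $\E f(Z_1)\leq\E h=\E h^{\mathrm{sym}}$. Our negative results therefore do not depend on the form of the priors in Definition \ref{def:rb}.

\section{Relationship between Robust Bayes and Inductive CP}\label{sec:split}
We call a conformal predictor \emph{inductive} if there is a Borel score $s:\Y\to\mathbb{R}$ such that
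$$\pi(y,\yn)=\frac{1+|\{i\leq n:s(y_i)\geq s(y)\}|}{n+1}$$
for all samples. In practice, $s$ is fitted on a separate training set, which we regard as given. Consonance is automatic, and \eqref{eq:formula} becomes
\begin{equation}\label{eq:split}
\UP(f)=\frac{1}{n+1}\Big(\sup f+\sum_{i=1}^n\ \sup_{s(y)\leq s(y_i)}f(y)\Big).
\end{equation}
In words, each observation may hand its mass to any point that conforms at least as well. We now build priors that behave in this way. Choose
\begin{itemize}
\item a finite set $F\subseteq\Y$, and weights $a_x>0$ with $\sum_{x\in F}a_x=1$;
\item a map $r:F\to F$ with $r\circ r=r$ and $s\circ r\leq s$;
\item a number $\varepsilon\in(0,1]$.
\end{itemize}
The blocks $B_z=r^{-1}(z)$, $z\in r(F)$, partition $F$, and $z\in B_z$. Take the Dirichlet distribution on $\Delta_F$ with parameter $a$, and condition it on the event
\begin{equation}\label{eq:trunc}
\theta(B_z\setminus\{z\})\leq\varepsilon\,\theta(B_z)\quad\text{for all }z\in r(F).
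\end{equation}
Let $\Gamma_s$ be the class of all the priors obtained in this way.

\begin{theorem}[Inductive CP is a Bayesian Sensitivity Analysis]\label{thm:split}
Every inductive conformal predictor is robust Bayesian, with $\Gamma=\Gamma_s$. In particular, it is coherent.
\end{theorem}

\begin{proof}
Fix a prior in $\Gamma_s$ and a sample $\yn\in F^n$ with count vector $d$. The posterior is the Dirichlet distribution with parameter $a+d$, conditioned on \eqref{eq:trunc}. Without the conditioning, the predictive distribution would be $Q_0=(a+d)/(n+1)$.

Under a Dirichlet law, the vector of block masses, the ratios $R_z=\theta(B_z\setminus\{z\})/\theta(B_z)$, and the proportions within the sets $B_z\setminus\{z\}$ are mutually independent. Event \eqref{eq:trunc} involves only the ratios. Thus the predictive distribution $Q$ satisfies $Q(B_z)=Q_0(B_z)$ and, for $x\in B_z\setminus\{z\}$,
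\begin{equation}\label{eq:lambda}
Q(x)=\lambda_zQ_0(x),\qquad\lambda_z=\frac{\E[R_z\mid R_z\leq\varepsilon]}{\E R_z}\leq\min\Big\{1,\frac{\varepsilon}{\E R_z}\Big\}.
\end{equation}
That is, $Q$ arises from $Q_0$ by moving mass from points $x$ to $r(x)$.

Let $U=\{\pi(\cdot,\yn)\leq v\}$ be nonempty, so that $v\geq1/(n+1)$. This is an upper level set of $s$, hence $Q(U)\leq Q_0(U)$. Suppose that it contains $j\geq1$ of the observations. The one with the lowest score has $\pi\geq(j+1)/(n+1)$, so $(j+1)/(n+1)\leq v$. The last inequality also holds if $j=0$. Therefore $Q(U)\leq Q_0(U)\leq(j+1)/(n+1)\leq v$, and $Q\in\Mn$ by Lemma \ref{lem:formula}.

Conversely, fix any sample $\yn$, a gamble $f$, and $\eta>0$. Choose points $z_0,\ldots,z_n$ that attain the $n+1$ suprema in \eqref{eq:split} up to $\eta$, and let $F$ consist of all the $y_i$ and $z_i$. Order $F$ linearly so that $f$ is nondecreasing, and let $r(x)$ be the last element of $F_x=\{z\in F:s(z)\leq s(x)\}$. Since $r(x)\in F_{r(x)}\subseteq F_x$, we have $r\circ r=r$. Now let $\varepsilon\to0$, and then $a\to\delta_{z_0}$. By \eqref{eq:lambda},
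$$Q(f)\to\frac{1}{n+1}\Big(f(r(z_0))+\sum_{i=1}^nf(r(y_i))\Big)\geq\frac{1}{n+1}\sum_{i=0}^nf(z_i)\geq\UP(f)-\eta.$$
This proves \eqref{eq:rb}.
\end{proof}

If $r$ is the identity, we recover the imprecise Dirichlet model with prior strength one. On a continuous space, that model gives a new value $y$ upper probability $1/(n+1)$. The maps $r$ are what raises this number to $\pi(y,\yn)$.

\section{Learning the Score Breaks Coherence}\label{sec:learn}
This section contains our main result. We begin with a small instance of it.

\textbf{Example.} Let $\Y=\mathbb{R}$ and $\Psi_n(\yn,y)=|\mathrm{mean}(\yn)-y|$. After the sample $(-1,0,1)$, we have $\pi(0)=1$ and $\pi(10)=1/4$. Hence the credal set contains $\frac34\delta_0+\frac14\delta_{10}$. An agent with this predictive distribution is sure that the next observation lies in $A=\{0,10\}$. By exchangeability, the agent is equally sure about all the later ones. Yet after $(-1,0,1,10)$ we have $\pi(0)=4/5$ and $\pi(10)=2/5$, so the upper probability of $A$ is only $4/5$.

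To make this precise, take $f=\one_{\{10\}}-5\cdot\one_{A^c}$ and $\beta_1(z_1,z_2)=\one[z_1=10](5\cdot\one_A(z_2)-4)$ in Lemma \ref{lem:bets}. Then $h\leq5\cdot\one_{A^c}(z_2)-5\cdot\one_{A^c}(z_1)$, so $h^{\mathrm{sym}}\leq0$. The conformal upper prevision of $f$ is at least $1/4$, and the predictor is incoherent. \hfill$\blacktriangle$

\medskip
We now show that this is neither a small-sample effect nor a peculiarity of the mean. In the rest of this section, $\Y$ is a compact metric space with finitely many connected components. This covers both regression and classification with continuous inputs. The space $\DY$ is compact, and we metrize it by $\sum_i2^{-i}|Q(u_i)-Q'(u_i)|$, where $(u_i)$ is dense in the unit ball of $C(\Y)$. We write $\widehat P(\yn)$ for the empirical distribution.

We call $\Psi$ \emph{stable} if there is a continuous function $(Q,y)\mapsto s_Q(y)$ on $\DY\times\Y$ such that
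$$\sup_{\yn,\,y}\big|\Psi_n(\yn,y)-s_{\widehat P(\yn)}(y)\big|\to0.$$
We call $P\in\DY$ \emph{regular} if it has full support, the law of $s_P$ under $P$ has no atoms, and the score has a continuous influence function $k$ at $P$. The last condition means that, for every $Q\in\DY$,
\begin{equation}\label{eq:influence}
s_{(1-t)P+tQ}(y)=s_P(y)+t\int k(y,x)\,Q(\mathrm{d}x)+o(t)\quad\text{as }t\downarrow0,
\end{equation}
uniformly in $y$. Taking $Q=P$ shows that $\int k(y,x)P(\mathrm{d}x)=0$.

Finally, we say that the score \emph{learns at $P$} if, for some $x$, the function $k(\cdot,x)$ is not $P$-almost surely a function of $s_P$. Loosely, one more observation can separate two points that were equally strange.

\begin{theorem}[Persistent Incoherence]\label{thm:gap}
Let $\Psi$ be stable and consonant,\footnote{If $\Psi$ is not consonant, one may reset $\pi(\cdot,\yn)$ to $1$ at a minimizer of $s_{\widehat P(\yn)}$. Inequality \eqref{eq:sandwich} below still holds, and so does the theorem.} and suppose that its score learns at a regular $P$. Then there are a continuous gamble $f$ and $\delta>0$ with the following property. Let $\mathcal{C}$ be any coherent predictor that is asymptotically contained in the conformal one, meaning that
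\begin{equation}\label{eq:contained}
\limsup_{n\to\infty}\ \sup_{\yn}\big[\UC(u\mid\yn)-\UP(u)\big]\leq0\quad\text{for every continuous }u.
\end{equation}
Then, along every sequence of samples with $\widehat P(\yn)\to P$,
$$\liminf_{n\to\infty}\big[\UP(f)-\UC(f\mid\yn)\big]\geq\delta.$$
In particular, the conformal predictor is not coherent, and it cannot be made coherent by corrections that vanish uniformly as $n\to\infty$.
\end{theorem}

The gap appears almost surely when the data are i.i.d.\ from $P$. Here are two cases in which the score learns at \emph{every} $P$ with a positive density on a box in Euclidean space.

For the squared distance to the mean $m=m(P)$, we have $k(y,x)=-2\langle y-m,x-m\rangle$. Reflecting $y$ about $m$ preserves the score and changes the sign of $k$.

For ridge regression, write $y=(u,v)$ and $s_P(y)=(v-w(P)^\top u)^2$. Then $k(y,x)=-2(v-w(P)^\top u)\,\dot w(x)^\top u$, where the influence function $\dot w$ of the coefficients is not identically zero. Since $u$ has a conditional density given the residual, $k(\cdot,x)$ is not a function of the residual when $\dot w(x)\neq0$.

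\subsection{Self-Confirming Distributions}
Let $\mathscr{G}$ be the set of nondecreasing $1$-Lipschitz functions on $\mathbb{R}$. For $R\in\DY$, the population version of the conformal credal set is
\begin{align*}
\mathcal{M}(R)&=\{Q:Q(s_R\geq c)\leq R(s_R\geq c)\text{ for all }c\in\mathbb{R}\}\\
&=\{Q:Q(g\circ s_R)\leq R(g\circ s_R)\text{ for all }g\in\mathscr{G}\}.
\end{align*}
It is compact and convex. Throughout this subsection, $\Psi$ and $P$ are as in Theorem \ref{thm:gap}.

\begin{lemma}[Limit of the Conformal Credal Set]\label{lem:limit}
Write $q=\widehat P(\yn)$.

(i) For each $g\in\mathscr{G}$, $\UP(g\circ s_q)\leq q(g\circ s_q)+o(1)$, uniformly in $\yn$.

(ii) If $q\to P$, then $\liminf_n\UP(f)\geq Q(f)$ for all $Q\in\mathcal{M}(P)$ and all gambles $f$.
\end{lemma}

\begin{proof}
By stability and uniform continuity, there is $\omega_n\to0$ with $|T_i-s_q(y_i)|\leq\omega_n/2$ for all $i\leq n+1$, all samples and all candidates. Hence
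\begin{equation}\label{eq:sandwich}
\frac{1+n\,q\big(s_q\geq s_q(y)+\omega_n\big)}{n+1}\leq\pi(y,\yn)\leq\frac{1+n\,q\big(s_q\geq s_q(y)-\omega_n\big)}{n+1}.
\end{equation}

(i) If $\pi(y,\yn)\geq j/(n+1)$ with $j\geq2$, then $s_q(y)$ exceeds the $(j-1)$-th largest of $s_q(y_1),\ldots,s_q(y_n)$ by at most $\omega_n$. Substitute this in \eqref{eq:formula}.

(ii) The law of $s_q$ under $q$ converges weakly to the atomless law of $s_P$ under $P$, so the distribution functions converge uniformly. Put $\pi_P(y)=P(s_P\geq s_P(y))$. By \eqref{eq:sandwich}, $\eta_n=\sup_y|\pi(y,\yn)-\pi_P(y)|\to0$. For $Q\in\mathcal{M}(P)$ we have $Q(\pi_P\leq v)\leq v$ for all $v\geq0$, and so $Q(\pi(\cdot,\yn)\leq v)\leq v+\eta_n$. Remove from $Q$ the mass $\eta_n$ on which $\pi(\cdot,\yn)$ is lowest, and put it on a point where $\pi(\cdot,\yn)=1$. The result lies in $\Mn$ by Lemma \ref{lem:formula}. Therefore $\UP(f)\geq Q(f)-2\eta_n\|f\|_\infty$.
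\end{proof}

Write $Q_t=(1-t)P+tQ$. We call $Q$ \emph{self-confirming} if it belongs to
$$\mathcal{S}(P)=\{Q\in\DY:Q\in\mathcal{M}(Q_t)\text{ for all }t\in(0,1)\}.$$
Such a $Q$ remains plausible when a sample that looks like $P$ is followed by data that look like $Q$. For $t\in(0,1)$ and $g\in\mathscr{G}$, define the continuous functions
$$\varphi_{t,g}(Q,y)=g(s_{Q_t}(y))-Q_t(g\circ s_{Q_t}),\qquad V_{t,g}(Q)=\int\varphi_{t,g}(Q,y)\,Q(\mathrm{d}y).$$
Then $\mathcal{S}(P)$ is the set on which all the $V_{t,g}$ are nonpositive. It is compact and contains $P$. Letting $t\downarrow0$ shows that $\mathcal{S}(P)\subseteq\mathcal{M}(P)$.

\begin{lemma}[Coherence Forces Self-Confirmation]\label{lem:self}
Let $\mathcal{C}$ be coherent and satisfy \eqref{eq:contained}, and let $\widehat P(\yn)\to P$. Then, for every continuous $f$,
$$\limsup_{n\to\infty}\UC(f\mid\yn)\leq\max_{Q\in\mathcal{S}(P)}Q(f).$$
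\end{lemma}

\begin{proof}
Fix $c>\max_{\mathcal{S}(P)}Q(f)$. The compact set $\{Q:Q(f)\geq c\}$ is covered by finitely many open sets $\{V_j>0\}$, where $V_j=V_{t_j,g_j}$ and $1\leq j\leq J$. Hence there is $K>0$ such that
\begin{equation}\label{eq:penalty}
Q(f)\leq c+K\sum_j\big(V_j(Q)^+\big)^2\quad\text{for all }Q\in\DY.
\end{equation}
Put $\varphi_j=\varphi_{t_j,g_j}$, $m_j=\lceil nt_j/(1-t_j)\rceil$ and $N=1+\max_jm_j$. For future data $\zN$, let $R_j$ be the empirical distribution of $z_1,\ldots,z_{m_j}$.

The empirical distribution $q$ of the enlarged sample $(\yn,z_1,\ldots,z_{m_j})$ is within $o(1)$ of $(1-t_j)P+t_jR_j$, uniformly in $\zN$. So $\varphi_j(R_j,\cdot)$ is uniformly within $o(1)$ of $g_j\circ s_q-q(g_j\circ s_q)$. By Lemma \ref{lem:limit}(i), its conformal upper prevision at the enlarged sample is at most $o(1)$. The functions $\varphi_j(Q,\cdot)$, $Q\in\DY$, form a compact subset of $C(\Y)$. Upper previsions are $1$-Lipschitz, so \eqref{eq:contained} holds uniformly over this subset. Thus there is $\eta_n\to0$ such that, for all $j$ and all $\zN$,
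$$\UC\big(\varphi_j(R_j,\cdot)\mid\yn,z_1,\ldots,z_{m_j}\big)\leq\eta_n.$$
It follows that Lemma \ref{lem:bets}(ii) applies to
$$h(\zN)=f(z_1)-K\sum_jV_j(R_j)^+\big[\varphi_j(R_j,z_{m_j+1})-\eta_n\big].$$

Fix $\zN$, and let $Q$ be its empirical distribution. Then $h^{\mathrm{sym}}(\zN)$ is the expectation of $h$ when the entries of $\zN$ are put in random order. Each coordinate then has law $Q$. Moreover, $R_j$ comes from $m_j$ draws without replacement, so $\E(R_j(u)-Q(u))^2\leq\|u\|_\infty^2/m_j$ for every gamble $u$. Hence the expected distance from $R_j$ to $Q$ is at most $m_j^{-1/2}$. By uniform continuity, we may replace $R_j$ with $Q$ at a cost of $o(1)$, uniformly in $\zN$. Together with \eqref{eq:penalty}, this gives
$$h^{\mathrm{sym}}(\zN)=Q(f)-K\sum_jV_j(Q)^+\,V_j(Q)+o(1)\leq c+o(1).$$
Therefore $\limsup_n\UC(f\mid\yn)\leq c$.
\end{proof}

It remains to show that the self-confirming distributions do not generate $\mathcal{M}(P)$. For this we need many extreme points. Write $s=s_P$. Given $x\in\Y$ and $b\geq a\coloneqq s(x)$, let
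\begin{equation}\label{eq:move}
B=\{a\leq s\leq b\},\qquad D=P(B)\delta_x-P|_B.
\end{equation}
Adding $D$ to $P$ moves the mass of the band $B$ to a point on its lower edge.

\begin{lemma}[Limits of Extreme Points]\label{lem:extreme}
Let $\phi$ be a Borel function that vanishes on $B$ and satisfies $|\phi|\leq1$ and $\E_P[\phi\mid s]=0$. Then $Q=(1+\phi)P+D$ is a limit of extreme points of $\mathcal{M}(P)$.
\end{lemma}

\begin{proof}
The idea is the elimination of randomization of \citet{dww}. Let $\mu$ be the law of $s$ under $P$, which is also its law under $(1+\phi)P$. Let $U$ be uniform on $[0,1]$. By \citet[Lemma 3.22]{kallenberg}, there is a Borel map $\xi:\mathbb{R}\times[0,1]\to\Y$ such that $\xi(c,U)$ has the conditional law of $(1+\phi)P$ given $s=c$. Redefine $\xi(c,\cdot)=x$ for $c\in[a,b]$. Then $\xi(S,U)\sim Q$ when $S\sim\mu$ is independent of $U$.

Split $\mathbb{R}$ into intervals $I_1,\ldots,I_N$ of $\mu$-measure $1/N$, and draw independent uniforms $U_1,\ldots,U_N$. Put $\xi_N(c)=\xi(c,U_j)$ for $c\in I_j$, and let $Q^N$ be the image of $\mu$ under $\xi_N$. For every gamble $u$, the random variable $Q^N(u)$ has mean $Q(u)$ and variance at most $\|u\|_\infty^2/N$. So $Q^N\to Q$ in probability, and it suffices to show that $Q^N$ is almost surely extreme.

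Almost surely, $s(\xi_N(c))=c$ for $\mu$-almost all $c\notin[a,b]$, while $s(\xi_N(c))=a$ on $[a,b]$. Then $Q^N\in\mathcal{M}(P)$, the constraint $Q^N(s\geq c)\leq P(s\geq c)$ is tight for $c\notin(a,b]$, and $Q^N(a<s\leq b)=0$. Suppose that $Q^N=(Q'+Q'')/2$ with $Q',Q''\in\mathcal{M}(P)$. Then $Q'$ inherits the last two properties, so $s$ has the same law under $Q'$ as under $Q^N$. Also, $y=\xi_N(s(y))$ holds for $Q^N$-almost all $y$, and thus for $Q'$-almost all $y$. Hence $Q'=Q^N$.
\end{proof}

\begin{lemma}[Learning Prevents Self-Confirmation]\label{lem:strict}
The closed convex hull of $\mathcal{S}(P)$ is a proper subset of $\mathcal{M}(P)$.
\end{lemma}

\begin{proof}
Suppose that the two sets are equal. Milman's theorem states that if a compact convex set is the closed convex hull of a compact subset, then that subset contains all its extreme points \citep[Theorem 3.25]{rudin}. Since $\mathcal{S}(P)$ is closed, it then contains every $Q$ of Lemma \ref{lem:extreme}. We deduce that the score does not learn at $P$.

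\emph{Step 1: moving a band does not separate equal scores outside it.} Fix $x$ and $b$ as in \eqref{eq:move}, and put
$$\kappa(y)=\int k(y,\cdot)\,\mathrm{d}D,\qquad\phi=\big(\kappa-\E_P[\kappa\mid s]\big)\one_{B^c},\qquad\tilde\kappa(y)=\int k(y,\cdot)\,\phi\,\mathrm{d}P.$$
For all small $\varepsilon$ of either sign, $Q=(1+\varepsilon\phi)P+D$ lies in $\mathcal{S}(P)$. Choose $g\in\mathscr{G}$ with $g'(c)=\min\{1,\mathrm{dist}(c,[a,b])\}$. Then $\int g(s)\,\mathrm{d}(Q-P)=0$, and $g'(s)=0$ on $B$. By \eqref{eq:influence},
$$0\geq V_{t,g}(Q)=(1-t)\int g(s_{Q_t})\,\mathrm{d}(Q-P)=t\varepsilon\int g'(s)(\kappa+\varepsilon\tilde\kappa)\,\phi\,\mathrm{d}P+o(t).$$
Divide by $t$ and let $t\downarrow0$. Then divide by $|\varepsilon|$ and let $\varepsilon\to0$ from both sides. We obtain
$$0=\int g'(s)\,\kappa\phi\,\mathrm{d}P=\tfrac12\,\E\big[g'(s(Y))\,(\kappa(Y)-\kappa(Y'))^2\big],$$
where $Y\sim P$, and $Y'$ is a conditionally independent copy of $Y$ given $s(Y)$. Let $\Lambda$ be the support of the law of $(Y,Y')$. The integrand is continuous and nonnegative, so it vanishes on $\Lambda$. Note that $\Lambda$ does not depend on $x$ or $b$.

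Now fix $(y,y')\in\Lambda$, and put $c=s(y)$ and $u=k(y,\cdot)-k(y',\cdot)$. We have shown that
\begin{equation}\label{eq:average}
\int_{\{s(x)\leq s\leq b\}}u\,\mathrm{d}P=u(x)\,P\big(s(x)\leq s\leq b\big)\quad\text{whenever }b\geq s(x)\text{ and }c\notin[s(x),b].
\end{equation}

\emph{Step 2: $u$ vanishes.} The range of $s$ is the union of finitely many compact intervals $s(W)$, one for each component $W$ of $\Y$. Their endpoints have probability zero. So, for almost all $(y,y')$, the level $c$ is interior to some $s(W)$. Assume that this is the case.

Take $x,x'$ with $s(x)\leq s(x')<c$. Since $P$ has full support, there is $b<c$ with $P(s(x')\leq s\leq b)>0$. Apply \eqref{eq:average} to $(x,b)$ and to $(x,s(x'))$, and subtract. This shows that the $P$-average of $u$ over $\{s(x')\leq s\leq b\}$ is $u(x)$. By \eqref{eq:average} for $(x',b)$, it is also $u(x')$. So $u$ is constant on $\{s<c\}$. The same argument, with $b=\max s$, shows that $u$ is constant on $\{c<s<\max s\}$.

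The union of these two sets has probability one, so it is dense. Hence the continuous function $u$ takes at most two values. The connected set $W$ meets both sets, so the two values agree. As $P(u)=0$, we get $u\equiv0$.

We conclude that $k(Y,x)=k(Y',x)$ almost surely, for every $x$. Then $k(\cdot,x)$ has zero conditional variance given $s$, which contradicts learning.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By Lemma \ref{lem:strict} and the Hahn--Banach theorem, there is a continuous $f$ such that $\delta\coloneqq\max_{\mathcal{M}(P)}Q(f)-\max_{\mathcal{S}(P)}Q(f)>0$. Apply Lemmas \ref{lem:limit}(ii) and \ref{lem:self}.
\end{proof}

\subsection{Characterizing the Coherent Smooth Scores}
We now show that a smooth score that learns nowhere is a fixed score in disguise. Let $\Y\subset\mathbb{R}^d$ be compact and convex, with nonempty interior. Let $\mathscr{D}$ be the set of distributions with a positive density on $\Y$. We call $\Psi$ a \emph{smooth plug-in} measure if $\Psi_n(\yn,y)=s_{\widehat P(\yn,y)}(y)$ for a continuous $s$ such that
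\begin{itemize}
\setlength\itemsep{0.3em}
\item[(S1)] for all $Q\in\DY$, the level sets of $s_Q$ have Lebesgue measure zero;
\item[(S2)] the score has a continuous influence function at every $P\in\mathscr{D}$, and the map $(t,y)\mapsto s_{(1-t)P_0+tP_1}(y)$ is $C^2$ on $[0,1]\times\Y$ for all $P_0,P_1\in\mathscr{D}$;
\item[(S3)] for all $P\in\mathscr{D}$, each value strictly between $\min s_P$ and $\max s_P$ is taken at some interior point where $\nabla s_P\neq0$.
\end{itemize}
Both the mean and the ridge scores are of this kind.

\begin{theorem}[Robust Bayesian if and only if Inductive]\label{thm:iff}
For a smooth plug-in non-conformity measure, the following are equivalent.
\begin{itemize}
\item[(i)] The conformal predictor is consonant and robust Bayesian.
\item[(ii)] It is consonant and coherent.
\item[(iii)] It is inductive.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:split} gives (iii)$\Rightarrow$(i), and Lemma \ref{lem:bets} gives (i)$\Rightarrow$(ii). Assume (ii). The measure $\Psi$ is stable and every $P\in\mathscr{D}$ is regular. By Theorem \ref{thm:gap}, the score learns at no such $P$.

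Fix $P_0,P_1\in\mathscr{D}$, and write $P_t=(1-t)P_0+tP_1$, $s_t=s_{P_t}$ and $\dot s_t=\partial_ts_t$. For $t<1$, equation \eqref{eq:influence} gives $\dot s_t=(1-t)^{-1}\int k_t(\cdot,x)P_1(\mathrm{d}x)$, where $k_t$ is the influence function at $P_t$. The functions of $s_t$ form a closed subspace of $L^2(P_t)$. So $\dot s_t=h_t\circ s_t$ almost everywhere, for some Borel $h_t$.

\emph{Step 1: a local Lipschitz bound.} Fix $t_0$, and a value $c$ strictly between the extremes of $s_{t_0}$. By (S3), there are an interior point $w$ and a unit vector $e$ with $s_{t_0}(w)=c$ and $\partial_es_{t_0}(w)>0$. Thus there are $\gamma,\ell,\eta>0$ with the following property. For all $(t,w')$ near $(t_0,w)$, on the segment $w'+[-\ell,\ell]e$ we have $\partial_es_t\geq\gamma$, and $s_t$ takes every value in $I=(c-2\eta,c+2\eta)$.

Fix such a $t<1$. By Fubini's theorem, $\dot s_t=h_t\circ s_t$ almost everywhere on one of these segments. Hence $h_t$ agrees almost everywhere on $I$ with an $L$-Lipschitz function $\tilde h_t$, where $L=\max_{t,y}|\nabla\dot s_t(y)|/\gamma$. The set $\{\nabla s_t\neq0\}$ is open, and it is dense by (S1). Within it, preimages of null sets under $s_t$ are null. So $\dot s_t=\tilde h_t\circ s_t$ on a dense subset of $\{s_t\in I\}$, and by continuity on all of it. Therefore
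\begin{equation}\label{eq:lip}
|\dot s_t(y)-\dot s_t(y')|\leq L\,|s_t(y)-s_t(y')|\quad\text{whenever }s_t(y),s_t(y')\in I.
\end{equation}

\emph{Step 2: the order is never reversed.} Let $A=\{s_0<c_0\}$, with $c_0$ strictly between the extremes of $s_0$. The set $\mathcal{T}=\{t:\sup_As_t\leq\inf_{A^c}s_t\}$ is closed and contains $0$. Let $t_0\in\mathcal{T}$, and choose $c$ with $\sup_As_{t_0}\leq c\leq\inf_{A^c}s_{t_0}$. Both $A$ and $A^c$ have positive measure. By (S1), $c$ lies strictly between the extremes of $s_{t_0}$, so Step 1 applies.

Restrict $t$ to an interval around $t_0$ on which also $\|s_t-s_{t_0}\|_\infty<\eta/2$. For $y\in A$ and $y'\notin A$, put $\zeta(t)=s_t(y')-s_t(y)$, so that $\zeta(t_0)\geq0$. If $\zeta(t_0)\geq\eta$, then $\zeta(t)>0$. Otherwise both scores stay in $I$, and \eqref{eq:lip} gives $|\zeta'|\leq L|\zeta|$. By Gr\"onwall's inequality, $\zeta$ then stays nonnegative. Hence $\mathcal{T}$ is open in $[0,1]$, and $1\in\mathcal{T}$.

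\emph{Step 3: the order is constant.} The set $\mathscr{D}$ is dense in $\DY$. By Step 2 and continuity, for every $Q\in\DY$, no pair of points is strictly ordered in opposite ways by $s_0$ and $s_Q$. Suppose that one of these functions ties a pair that the other orders strictly. Then the first is constant on the nonempty open set where the second lies strictly between its two values. This contradicts (S1). So every $s_Q$ induces the same order as $s_0$. Since $T_i=s_Q(y_i)$ with $Q=\widehat P(\mathbf{y^{n+1}})$, the predictor is inductive with score $s_0$.
\end{proof}

\section{Building a Coherent Prediction Region}\label{sec:interp}
Theorem \ref{thm:gap} relies on stability, that is, on a single observation having little effect on the score. Without stability, coherence can return. Call $\Psi$ \emph{interpolating} if $\Psi_n\geq0$, with $\Psi_n(\yn,y)=0$ exactly when $y\in\{y_1,\ldots,y_n\}$. The nearest neighbor distance $\min_i\mathrm{dist}(y,y_i)$ is the standard example.

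\begin{theorem}[Interpolating CP is a Bayesian Sensitivity Analysis]\label{thm:interp}
On any Polish space, the conformal predictor of an interpolating non-conformity measure is robust Bayesian.
\end{theorem}

\begin{proof}
The transducer equals $1$ at the observed values, and it is at least $1/(n+1)$ everywhere. Hence $\Psi$ is consonant, and
\begin{equation}\label{eq:safe}
Q(\Y\setminus\{y_1,\ldots,y_n\})\leq\frac1{n+1}\quad\Longrightarrow\quad Q\in\Mn.
\end{equation}
Let $\Gamma$ be the class of all the priors whose predictive distribution lies in the conformal credal set after every sample of positive probability. By \eqref{eq:safe}, it contains the Dirichlet priors whose parameters sum to at most $1$. We must show that the supremum in \eqref{eq:rb} reaches $\UP(f)$.

Suppose first that $n=0$, or that $n\geq2$ and all the observations are equal. Then each new value has $\pi=1/(n+1)$, so $\UP(f)=(\sup f+\sum_if(y_i))/(n+1)$. Dirichlet priors with parameters summing to $1$ approach this value.

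In all the other cases, the set $B$ of observed values has $\ell\geq2$ elements, or else $n=\ell=1$. Let $b$ be the count vector of the sample. By Lemma \ref{lem:formula}, it suffices to approximate a given finitely supported $Q\in\Mn$.

Put $F=B\cup\operatorname{supp}Q$. For a count vector $d$ on $F$ with total $|d|$, write $\theta^d=\prod_x\theta(x)^{d_x}$. For a finite measure $\rho$ on $\Delta_F$, define
$$w_\rho(d)=\int\theta^d\,\rho(\mathrm{d}\theta),\qquad\sigma_\rho(d)=\int\theta^d\Big[\frac1{|d|+1}-\theta(F\setminus\operatorname{supp}d)\Big]\rho(\mathrm{d}\theta).$$
Both are additive in $\rho$, and $\sigma_\rho\geq-w_\rho$. If $w_\rho(d)>0$ and $\sigma_\rho(d)\geq0$, then the predictive distribution after $d$ satisfies the condition in \eqref{eq:safe}. We build $\rho=\rho_1+\rho_2+\rho_3$ so that $\sigma_\rho(d)\geq0$ for all $d\neq b$. This is automatic for $d=0$. Fix $\lambda\in(0,1)$, put $\varepsilon=\lambda/(n+2)$, and let $\nu$ be uniform on $B$.

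\emph{Step 1: predicting $Q$ at $b$.} Let
$$\theta_x=(1-\varepsilon)\delta_x+\varepsilon\nu,\qquad\rho_1=\sum_{x\in F}\frac{Q(x)}{\theta_x^b}\,\delta_{\theta_x}.$$
Suppose that $\operatorname{supp}d\supseteq B$. The atom $\theta_x$ can contribute negatively to $\sigma_{\rho_1}(d)$ only if $d_x=0$ and $\theta_x^d>0$. This requires $x\notin B$ and $\operatorname{supp}d=B$. So $\sigma_{\rho_1}(d)\geq0$ if $\operatorname{supp}d\supsetneq B$, and
\begin{equation}\label{eq:deficit}
\sigma_{\rho_1}(d)\geq-(\varepsilon/\ell)^{|d|-n}\quad\text{if }\operatorname{supp}d=B.
\end{equation}

\emph{Step 2: samples with support $B$.} For $y\in B$, let $\nu_y$ give mass $\varepsilon'\in(0,1)$ to $y$ and spread the rest uniformly over $B\setminus\{y\}$. Put
$$\rho_2=\frac{\lambda}{\nu^b}\,\delta_\nu+\sum_{y\in B}\frac{\lambda}{\nu_y^b}\,\delta_{\nu_y},$$
where the sum is omitted if $\ell=1$. When $\operatorname{supp}d\supseteq B$, we have $\sigma_{\rho_2}(d)=w_{\rho_2}(d)/(|d|+1)\geq0$. Now let $\operatorname{supp}d=B$ and $d\neq b$. If $|d|=n+j$ with $j\geq1$, then
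$$\sigma_{\rho_2}(d)\geq\frac{\lambda\,\ell^{-j}}{n+j+1}\geq(\varepsilon/\ell)^j.$$
There remain finitely many $d$ with $|d|\leq n$, and none if $n=1$. Each has $d_y<b_y$ for some $y$, so that $\nu_y^d/\nu_y^b\to\infty$ as $\varepsilon'\to0$. We can thus fix $\varepsilon'$ so that $\sigma_{\rho_2}$ offsets \eqref{eq:deficit} for these $d$ too.

\emph{Step 3: samples that miss a point of $B$.} If $F$ is a single point, there are no such nonempty samples, and we take $\rho_3=0$. Otherwise, let $d_y=0$ for some $y\in B$, and let $m=|d|\geq1$. Write $L(d)=(d/m)^d=\max_\theta\theta^d$. All the atoms of $\rho_1+\rho_2$ give mass at least some $\gamma>0$ to each point of $B$. Hence, for a constant $K$ that does not depend on $d$,
$$\sigma_{\rho_1+\rho_2}(d)\geq-K(1-\gamma)^mL(d).$$
Let $D_y$ be the symmetric Dirichlet law on $\Delta_{F\setminus\{y\}}$ with parameters summing to $1/2$. Then $\sigma_{D_y}\geq0$ everywhere, and for our $d$,
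$$\sigma_{D_y}(d)\geq\Big(\frac1{m+1}-\frac1{2m+1}\Big)w_{D_y}(d)\geq\frac{w_{D_y}(d)}{6m}.$$
On the set $(1-\frac1{2m})\frac dm+\frac1{2m}\Delta_{F\setminus\{y\}}$ we have $\theta^d\geq L(d)/2$. The density of $D_y$ is bounded below, so this set has probability at least a constant times $m^{-|F|}$. Thus $\sigma_{D_y}(d)/L(d)$ is bounded below by a constant times $m^{-|F|-1}$, while the deficit decays exponentially. It follows that $\rho_3=K'\sum_{y\in B}D_y$ offsets all these deficits when $K'$ is large.

Finally, $w_{\rho_3}(b)=0$. So the predictive distribution of $\rho$ after $b$ is proportional to
$$(1-\varepsilon)Q+\varepsilon\nu+\lambda\Big(\nu+\sum_{y\in B}\nu_y\Big).$$
This is a mixture of $Q$ and of distributions on $B$, so it lies in $\Mn$. Hence the normalization of $\rho$ belongs to $\Gamma$. As $\lambda\to0$, its predictive distribution after $b$ tends to $Q$.
\end{proof}

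\begin{corollary}[Conformal Regions are Robust Bayesian IHDRs]\label{cor:regions}
Let $\Psi$ be any non-conformity measure, consonant or not. There is a robust Bayesian predictor with the following two properties, for all $\alpha\in[0,1)$ and all $n$.
\begin{itemize}
\item[(i)] After any sample of distinct values, the smallest set with lower posterior probability at least $1-\alpha$ is $\mathscr{R}_\alpha(\yn)\cup\{y_1,\ldots,y_n\}$.
\item[(ii)] Under every exchangeable law, the smallest such set covers $Y_{n+1}$ with probability at least $1-\alpha$.
\end{itemize}
\end{corollary}

\begin{proof}
The measure $\Psi^+_n(\yn,y)=\exp(\Psi_n(\yn,y))\,\one[y\notin\{y_1,\ldots,y_n\}]$ is interpolating. When the $y_i$ are distinct, its transducer equals that of $\Psi$ at new values, and equals $1$ at observed values. Apply Theorem \ref{thm:interp} and the conformal guarantee to $\Psi^+$.
\end{proof}

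\subsection{Discussion}
We return to the conjecture of \citet[Section 5.2]{csh}. The predictors of Theorems \ref{thm:split} and \ref{thm:interp} are vacuous at $n=0$, informative afterwards, valid, and fully coherent. There is no conflict with the vacuity of BSA over all priors. Our classes express complete ignorance about $Y_1$, but they restrict how the observations are related. This is near-ignorance, as in the imprecise Dirichlet model \citep{walley96}.

For data in $\mathbb{R}^d$ without ties, Corollary \ref{cor:regions} shows that a coherent method can match the volume of any conformal region. What coherence constrains is the reading of $\Mn$ as a model of beliefs. By Theorem \ref{thm:gap}, for a smoothly learned score, some of its upper expectations are too large in light of its own later assessments. The repair in Corollary \ref{cor:regions} changes the regions very little, but it changes the credal set a great deal, because every observed value becomes fully plausible.

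\section{Conclusion}\label{sec:concl}
We have shown that conformal prediction is a Bayesian Sensitivity Analysis when its score is fixed or interpolating, and that it stays a positive distance from every coherent predictor when its score is learned smoothly.

Some questions remain open. First, Theorem \ref{thm:gap} concerns upper previsions of gambles. It does not exclude that, for some smoothly learned scores, a smaller coherent credal set has the same upper probabilities on events. Second, our results do not cover learned scores on a finite $\Y$, such as the frequency score in \citet[Section 5.2]{csh}. Third, Lemma \ref{lem:self} bounds every coherent part of the conformal credal set by the convex hull of the self-confirming distributions. We do not know when this bound is attained.

\begin{thebibliography}{99}

\bibitem[Augustin and Coolen(2004)]{augustin}
Augustin, T. and Coolen, F. P. A. (2004). Nonparametric predictive inference and interval probability. \emph{Journal of Statistical Planning and Inference}, 124(2):251--272.

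\bibitem[Benavoli et~al.(2015)]{benavoli}
Benavoli, A., Mangili, F., Ruggeri, F., and Zaffalon, M. (2015). Imprecise Dirichlet process with application to the hypothesis test on the probability that $X\leq Y$. \emph{Journal of Statistical Theory and Practice}, 9(3):658--684.

\bibitem[Caprio(2025)]{caprio}
Caprio, M. (2025). A category-theoretic analysis of conformal prediction. arXiv:2507.04441.

\bibitem[Caprio et~al.(2025)]{csh}
Caprio, M., Sale, Y., and H\"ullermeier, E. (2025). Conformal prediction regions are imprecise highest density regions. arXiv:2502.06331.

\bibitem[Cella and Martin(2022)]{cella}
Cella, L. and Martin, R. (2022). Validity, consonant plausibility measures, and conformal prediction. \emph{International Journal of Approximate Reasoning}, 141:110--130.

\bibitem[Chau et~al.(2026)]{chau}
Chau, S. L., Zargarbashi, S. H., Sale, Y., and Caprio, M. (2026). Beyond prediction-set size: Quantifying conformal uncertainty through credal geometry. arXiv:2602.01667.

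\bibitem[Couso et~al.(2001)]{couso}
Couso, I., Montes, S., and Gil, P. (2001). The necessity of the strong $\alpha$-cuts of a fuzzy set. \emph{International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems}, 9(2):249--262.

\bibitem[Datta et~al.(2025)]{datta}
Datta, J., Polson, N. G., Sokolov, V., and Zantedeschi, D. (2025). Conformal prediction = Bayes? arXiv:2512.23308.

\bibitem[de~Cooman et~al.(2015)]{dc15}
de Cooman, G., De Bock, J., and Diniz, M. A. (2015). Coherent predictive inference under exchangeability with imprecise probabilities. \emph{Journal of Artificial Intelligence Research}, 52:1--95.

\bibitem[de~Cooman et~al.(2009)]{dc09}
de Cooman, G., Miranda, E., and Quaeghebeur, E. (2009). Representation insensitivity in immediate prediction under exchangeability. \emph{International Journal of Approximate Reasoning}, 50(2):204--216.

\bibitem[Dvoretzky et~al.(1951)]{dww}
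Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics}, 22(1):1--21.

\bibitem[Hill(1968)]{hill}
Hill, B. M. (1968). Posterior distribution of percentiles: Bayes' theorem for sampling from a population. \emph{Journal of the American Statistical Association}, 63(322):677--691.

\bibitem[Kallenberg(2002)]{kallenberg}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}. Springer, second edition.

\bibitem[Martin(2022)]{martin}
Martin, R. (2022). Valid and efficient imprecise-probabilistic inference with partial priors, II. General framework. arXiv:2211.14567.

\bibitem[Rudin(1991)]{rudin}
Rudin, W. (1991). \emph{Functional Analysis}. McGraw-Hill, second edition.

\bibitem[Snell and Griffiths(2025)]{snell}
Snell, J. C. and Griffiths, T. L. (2025). Conformal prediction as Bayesian quadrature. In \emph{International Conference on Machine Learning}. arXiv:2502.13228.

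\bibitem[Vovk et~al.(2005)]{vovk}
Vovk, V., Gammerman, A., and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.

\bibitem[Walley(1991)]{walley91}
Walley, P. (1991). \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall.

\bibitem[Walley(1996)]{walley96}
Walley, P. (1996). Inferences from multinomial data: Learning about a bag of marbles. \emph{Journal of the Royal Statistical Society, Series B}, 58(1):3--57.

\end{thebibliography}
\end{document}
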